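\documentclass[a4paper,12pt,leqno]{article}
\usepackage{amsmath,amsfonts,amssymb}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Bl}{\mathbb{B}}
\newcommand{\ve}{\varepsilon}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\co}{\mathcal{O}}
\newcommand{\ck}{\mathcal{K}}
\newcommand{\cu}{\mathcal{U}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\intr}{\operatorname{int}}
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]

\begin{document}

\title{Information Bounds for Recursive Estimators:\\ The cost of global convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to a factor arbitrarily close to one, which continuous
functions can be the asymptotic covariance of a recursive estimator. The
observations are i.i.d., the parameter set is compact and convex in any
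dimension, and the estimating functions are equicontinuous and may change
with time. The criterion is a reachability condition involving the mean
score and the $\chi^2$-divergence. For a scalar parameter it becomes an
explicit sharp variance bound, which can exceed the Cram\'er--Rao bound.
Asymptotically linear recursive estimators obey a second sharp bound. The
two bounds can differ, so the best recursive estimators need not be
asymptotically linear.
\end{abstract}

\section{Introduction}

Let $X_1,X_2,\dots$ be independent observations with a common density
$f_\theta$, where $\theta\in\R^m$ is unknown. Write $l_\theta$ for the score
and $i(\theta)$ for the Fisher information. A recursive estimator stores its
current value and corrects it whenever an observation arrives:
\begin{equation}\label{rec}
\hat\theta_n=\hat\theta_{n-1}+\frac1n\,\psi_n(\hat\theta_{n-1},X_n),
\qquad n\ge1.
\end{equation}
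Any non-random normalizing matrix is absorbed in $\psi_n$. The choice
$\psi_n(u,x)=i^{-1}(u)l_u(x)$ gives recursive maximum likelihood.

Sharia (2010) explains how to normalize an estimating function so that the
recursion has the same linear expansion as the corresponding $M$-estimator.
The i.i.d.\ result (Corollary 4.1 there) assumes that the mean correction
points towards the true parameter from every position. The concluding
section of that paper regards such assumptions as the cost of recursion.
When the score violates the assumption one can use other estimating
functions, and the cost can then be measured in variance. We therefore ask:
{\it which functions $V(\theta)$ occur as the asymptotic covariance of an
estimator \eqref{rec}?}

A heuristic argument suggests the answer. The function
$\psi=\psi_n(u,\cdot)$ serves two purposes. If $u$ is the true value, $\psi$
determines $V=V(u)$ through the usual Lyapunov equation, which can be
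written as
$$
E_u(\psi-Vl_u)(\psi-Vl_u)^T=ViV-V.
$$
If the true value is some other point $v$, then $\psi$ has to lead the
estimator away from $u$. By the Cauchy--Schwarz inequality, the last
equation confines the mean velocity $E_v\psi$ to an ellipsoid. Its centre is
$VE_vl_u$, and its size is proportional to the square root of the
$\chi^2$-divergence of $f_v$ from $f_u$. It should therefore be possible to
travel from any point to $v$ with velocities in these ellipsoids. Theorem
3.1 shows that this condition is necessary, and that it is sufficient once
$V$ is multiplied by any $\lambda>1$.

For $m=1$ the answer is explicit (Theorem 3.2). The infimum of the attainable
variances is $1/i_1(\theta)$, where
\begin{equation}\label{i1intro}
i_1(\theta)=i(\theta)-\sup_{v:\ (v-\theta)E_vl_\theta<0}\
\frac{(E_vl_\theta)^2}{E_\theta(f_v/f_\theta-1)^2}
\end{equation}
and an empty supremum is zero. For asymptotically linear estimators the
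infimum is $1/i_\infty(\theta)\ge1/i_1(\theta)$, where $i_\infty$ is the
squared length of the projection of the score on a convex cone. In a
circular regression model the best efficiency of an asymptotically linear
recursion tends to $3/4$ as the parameter interval grows, whereas other
recursions have efficiency above $0.86$. In a certain multinomial model
asymptotically normal recursions exist, but none of them is asymptotically
linear.

Efficient recursive estimation goes back to Sakrison (1965) and Khas'minskii
and Nevelson (1972). The results known to us either impose a global condition
on the mean correction, or guide the recursion by an auxiliary estimator or
by moving truncations (Fabian (1978), Sharia and Zhong (2016)). Local minimax
bounds, such as those of Duchi and Ruan (2021), apply to all estimators and
do not detect a loss due to recursion. Nor does the optimality theory of
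Godambe (1960); see Small et al (2000) for false roots in that theory. The
closest earlier result appears to be that of Feng et al (2024), who find the
efficiency lost in linear regression by requiring a convex loss. They project
the score on the cone of monotone functions. Projections on cones also occur
in Rieder (2014). In our problem no shape is imposed on $\psi_n$, and the
cone is forced by consistency. The quantities $i_1$ and $i_\infty$ use one and
several distant parameter values, as do the bounds of Chapman and Robbins
(1951) and Barankin (1949) for unbiased estimators. Here, however, the effect
of distant values persists as $n\to\infty$.

The proofs borrow the differential equation method (Ljung (1977), Bena\"{\i}m
et al (2005)) and the idea that an attractor traps a recursion with positive
probability (Bena\"{\i}m (1999)). The use of time-varying and piecewise
defined feedback comes from control theory (Coron (1992), Ancona and Bressan
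(1999)). An advantage of time-varying rules is also known in testing with
finite memory (Cover (1969), Hellman and Cover (1970)).

Section 2 sets out the assumptions. Section 3 contains the bounds and their
converses, and Section 4 evaluates them in particular models. The two longer
proofs are in Appendix A.

\section{Basic model}

The parameter belongs to a compact convex set $\Theta\subset\R^m$ with
non-empty interior. Densities are taken w.r.t.\ a $\sigma$-finite measure
$\mu$. A dot over $f$ denotes the gradient in the parameter, so that
$l_\theta=\dot f_\theta/f_\theta$ and $i(\theta)=E_\theta l_\theta
l_\theta^T$. We assume the following throughout.
\begin{description}
\item[(M)] On an open convex set containing $\Theta$, the density
$f_\theta(x)$ is positive and continuously differentiable in $\theta$,
different parameters give different distributions, and $i(\theta)$ is
non-singular. The map $(u,\theta)\mapsto\dot f_u/\sqrt{f_\theta}$ is
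continuous into $L^2(\mu)$.
\end{description}
We write $\langle\cdot,\cdot\rangle_u$ and $\|\cdot\|_u$ for the scalar
product and norm of $L^2(P_u)$, $|\cdot|$ for the Euclidean norm, $\Bl$ for
the closed unit ball and $\mathbf 1$ for the identity matrix. Symmetric
matrices are ordered as quadratic forms, and $\cf_n=\sigma(X_1,\dots,X_n)$.

Put
$$
r_{u,v}=f_v/f_u-1,\qquad \chi(u,v)=\|r_{u,v}\|_u,\qquad \beta(u,v)=E_vl_u.
$$
Integrating $\dot f$ from $u$ to $v$ shows that $r_{u,v}\sqrt{f_u}$ is
continuous in $(u,v)$ as an element of $L^2(\mu)$, and that
\begin{equation}\label{diff}
\|r_{u,v}-(v-u)^Tl_u\|_u=o(|v-u|)
\end{equation}
uniformly on compact sets. For $g\in L^2(P_u)$,
\begin{equation}\label{change}
E_vg-E_ug=\langle g,r_{u,v}\rangle_u .
\end{equation}
It follows that $E_ul_u=0$, that $\beta$ and $\chi$ are continuous, and that
$\int|f_u-f_v|\,d\mu\le\chi(u,v)=O(|u-v|)$. Also $\chi(u,v)>0$ for $u\ne v$.

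A {\it procedure} consists of an initial point $\hat\theta_0$ and non-random
measurable functions $\psi_n(u)=\psi_n(u,\cdot)$, $u\in\R^m$. The estimator
\eqref{rec} is allowed to leave $\Theta$. The procedure is {\it homogeneous}
if $\psi_n$ does not depend on $n$. It is {\it regular} if, for every
$\theta\in\Theta$,
\begin{description}
\item[(R1)] $E_\theta\psi_n(\theta)=0$, and the functions
$|\psi_n(\theta)|^2$ are uniformly $P_\theta$-integrable;
\item[(R2)] $\|\psi_n(u)\|_\theta\le K_\theta(1+|u|)$ for all $n$ and $u$;
\item[(R3)] the maps $u\mapsto\psi_n(u)$ from $\R^m$ to $L^2(P_\theta)$ are
equicontinuous.
\end{description}
For a homogeneous procedure these conditions amount to unbiasedness, the
growth condition (II) of Sharia (2010), and mean square continuity.

The estimator is {\it asymptotically normal} at $\theta$ with covariance $V$
if $\sqrt n(\hat\theta_n-\theta)$ converges in law to $N(0,V)$ under
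$P_\theta$. It is {\it asymptotically linear} at $\theta$ with influence
function $\varphi$ if $\varphi\in L^2(P_\theta)$ is centred and
$$
\sqrt n(\hat\theta_n-\theta)=n^{-1/2}\sum_{k=1}^n\varphi(X_k)+o_{P_\theta}(1).
$$
Note that $\varphi$ does not depend on $k$. A matrix function $V$ on $\Theta$
is {\it attainable} if some regular procedure is asymptotically normal with
covariance $V(\theta)$ at every interior point $\theta$.

\medskip
{\bf Convention.} {\it Asymptotic covariances are positive definite.
Consistency means convergence in probability unless it is called strong. A
$\tau$-block is a set of indices $N<k\le(1+\tau)N$, and limits over
$\tau$-blocks are taken as $N\to\infty$ with $\tau>0$ fixed. A path is a
continuous piecewise linear map $y$ of a compact interval into $\R^m$.
Conditions on its velocity $\dot y$ apply to both one-sided derivatives.}

\section{Main results}

We begin with a form of the Lyapunov equation that remains valid when
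$\psi_n$ has no limit.

\begin{Lemma}
Suppose that the procedure is regular, $\theta$ is an interior point of
$\Theta$, and $V$ is a positive definite matrix.

{\bf (a)} If $\hat\theta_n$ is asymptotically normal at $\theta$ with
covariance $V$, then
\begin{equation}\label{lyap}
\frac1n\sum_{k=1}^nE_\theta\big(\psi_k(\theta)-Vl_\theta\big)
\big(\psi_k(\theta)-Vl_\theta\big)^T\to Vi(\theta)V-V.
\end{equation}

{\bf (b)} Conversely, \eqref{lyap} and strong consistency at $\theta$ imply
asymptotic normality with covariance $V$. If also $\psi_k(\theta)=\varphi$
for all $k$ and $E_\theta\varphi l_\theta^T=\mathbf 1$, then $\hat\theta_n$
is asymptotically linear with influence function $\varphi$.

{\bf (c)} If $\hat\theta_n$ is asymptotically linear at $\theta$ with
influence function $\varphi$, then
$n^{-1}\sum_{k\le n}\|\psi_k(\theta)-\varphi\|_\theta^2\to0$.
\end{Lemma}
{\bf Proof.} The argument is given in Appendix A.

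\medskip
The second lemma extracts a deterministic path from consistency at two
points.

\begin{Lemma}
Suppose that a regular procedure is consistent at $u$ and at $v$. Let
$A\subset\Theta$ and let $G(y)$, $y\in A$, be subsets of $\R^m$. Suppose
that, for each $\tau$, the distance from $G(y)$ to the average of
$E_v\psi_k(y)$ over a $\tau$-block tends to zero uniformly in $y\in A$. Then
for every $\ve>0$ there is a path which starts within $\ve$ of $u$, ends
within $\ve$ of $v$, and satisfies $\dist(\dot y,G(y))\le\ve$ whenever
$y\in A$.
\end{Lemma}
{\bf Proof.} We work under $P_v$ and write $K=K_v$. Take $\tau$ with
$(2K+1)\tau\le1/2$, a large $N_0$, and put
$N_{j+1}=\lfloor(1+\tau)N_j\rfloor$ and $y_j=\hat\theta_{N_j}$. In the $j$th
block, stop the recursion when $|\hat\theta_k-y_j|>1+|y_j|$. By (R2), the
drift accumulated in the block is at most $2K\tau(1+|y_j|)$. By Doob's
inequality, the martingale part stays below $\tau^2(1+|y_j|)$ except with
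conditional probability at most $4K^2/(\tau^4N_j)$. Outside this exceptional
event no stopping occurs, and
\begin{equation}\label{block}
|\hat\theta_k-y_j|\le(2K+1)\tau(1+|y_j|),\qquad N_j\le k\le N_{j+1}.
\end{equation}
For large $N_0$, the conditional probability given $\cf_{N_0}$ that no block
is exceptional is at least $1/2$.

For large $N_0$ the event $|y_0-u|<\ve$ has positive $P_u$-probability. As the
densities are positive, it has positive $P_v$-probability too. Moreover, a
subsequence of $y_j$ converges to $v$ almost surely. So there is a sample
sequence with no exceptional block, with $|y_0-u|<\ve$, and with
$|y_J-v|<\ve$ for some $J$. Join $y_0,\dots,y_J$ by segments, each traversed
in time $\tau$.

If the $j$th segment contains $y\in A$, then \eqref{block} gives
$|y_j|\le2|y|+1$. Hence all the iterates of that block lie within $C\tau$ of
$y$. By (R3), the velocity $(y_{j+1}-y_j)/\tau$ differs from the block
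average of $E_v\psi_k(y)$ by at most $\omega(\tau)+C/(\tau N_0)$, where
$\omega(0+)=0$. It remains to choose first $\tau$ small and then $N_0$ large.
$\diamondsuit$

\medskip
For a continuous matrix function $V\ge i^{-1}$ define the ellipsoid
\begin{equation}\label{ell}
F_V(u,v)=V(u)\beta(u,v)+\chi(u,v)\big\{V(u)i(u)V(u)-V(u)\big\}^{1/2}\,\Bl .
\end{equation}
It is continuous in $(u,v)$ in the Hausdorff metric. We call $V$ {\it
navigable} if $V\ge i^{-1}$ on $\Theta$ and the following holds.
\begin{description}
\item[(N)] For all $u,v\in\Theta$ and $\ve>0$ there is a path which starts
within $\ve$ of $u$, ends within $\ve$ of $v$, and satisfies
$$
\dist\big(\dot y,F_V(y,v)\big)\le\ve\quad\mbox{whenever } y\in\Theta .
$$
\end{description}

\begin{thm}
Let $V$ be continuous and positive definite on $\Theta$.

{\bf (a)} If $V$ is attainable, then $V$ is navigable.

{\bf (b)} If $V$ is navigable, then $\lambda V$ is attainable for every
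$\lambda>1$. For any prescribed $\hat\theta_0\in\Theta$, the procedure can be
chosen to start at $\hat\theta_0$ and to be strongly consistent at every
point of $\Theta$.
\end{thm}
{\bf Proof.} By \eqref{lyap}, $ViV\ge V$, that is, $V\ge i^{-1}$. Let $y$ and
$v$ be interior points and let $w\in\R^m$. By \eqref{change},
$$
w^T\{E_v\psi_k(y)-V(y)\beta(y,v)\}
\le\chi(y,v)\,\big\|w^T(\psi_k(y)-V(y)l_y)\big\|_y .
$$
The convergence \eqref{lyap} also holds for averages over $\tau$-blocks. So
the block average of the right hand side has upper limit at most
$\chi\{w^T(ViV-V)w\}^{1/2}$. This is the support function of the second term
in \eqref{ell}. Therefore
\begin{equation}\label{avg}
\dist\big(\mbox{block average of }E_v\psi_k(y),\ F_V(y,v)\big)\to0 .
\end{equation}
By (R3) and the continuity of $F_V$, the convergence is uniform in
$y\in\Theta$. Lemma 3.2 with $A=\Theta$ gives (N) for interior $u$ and $v$.
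Boundary points follow by uniform continuity of $F_V$. This proves (a). Part
(b) is proved in Appendix A. $\diamondsuit$

\bigskip
\noindent{\bf Remark 3.1}

\noindent{\bf (i)} Suppose that we want a constant efficiency $\eta\le1$, so
that $V=i^{-1}/\eta$. After a change of time scale, $F_V$ is the ball with
centre $i^{-1}\beta$ and radius $\sqrt{1-\eta}\,\chi$ in the Fisher metric.
Thus (N) is the navigation problem of Zermelo (1931). The current is the mean
flow of recursive maximum likelihood, and the speed of the vessel is
proportional to the square root of the efficiency given up.

\noindent{\bf (ii)} Part (a) concerns one initial value only. Consistency at
$u$ already forces the estimator to visit the vicinity of $u$ at late times,
with positive probability under every $P_v$.

\bigskip
Now let $m=1$. Put $d_{u,v}=r_{u,v}/(v-u)$ and $d_{u,u}=l_u$. By (M),
$d_{u,v}\sqrt{f_u}$ is continuous in $(u,v)$ and never zero. Define
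\begin{equation}\label{ik}
i_k(u)=\inf\Big\{\Big\|l_u+\sum_{j=1}^kc_jd_{u,v_j}\Big\|_u^2:\
c_j\ge0,\ v_j\in\Theta\Big\},\qquad i_\infty(u)=\inf_ki_k(u).
\end{equation}
Minimization over $c_1$ gives
$$
i_1(u)=i(u)-\max_{v\in\Theta}
\frac{\big(\min\{0,\langle l_u,d_{u,v}\rangle_u\}\big)^2}{\|d_{u,v}\|_u^2}.
$$
This agrees with \eqref{i1intro} and shows that $i_1$ is continuous. The
function $i_\infty$ is upper semicontinuous, being an infimum of continuous
functions.

Let $C_u$ be the closed convex cone generated by the $d_{u,v}$, and let
$l_u^*$ be the shortest element of $l_u+C_u$. The conditions for a minimum
are
\begin{equation}\label{proj}
\langle l_u^*,d_{u,v}\rangle_u\ge0\quad(v\in\Theta),\qquad
\langle l_u^*,l_u\rangle_u=\|l_u^*\|_u^2=i_\infty(u).
\end{equation}
So $l_u^*$ is the projection of the score on the cone of functions $g$ with
$(v-u)(E_vg-E_ug)\ge0$ for all $v$.

\begin{thm}
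Let $m=1$ and $\lambda>1$.

{\bf (a)} Suppose that a regular procedure is consistent in the interior of
$\Theta$, and is asymptotically normal with variance $V$ at an interior point
$\theta$. Then $Vi_1(\theta)\ge1$. If the procedure is also homogeneous, or
asymptotically linear at $\theta$, then $Vi_\infty(\theta)\ge1$.

{\bf (b)} If $i_1>0$ on $\Theta$, then $\lambda/i_1$ is attainable.

{\bf (c)} Suppose that
\begin{description}
\item[(S)] for each $u\in\Theta$ there is $g\in L^2(P_u)$ with
$\langle g,d_{u,v}\rangle_u>0$ for all $v\in\Theta$.
\end{description}
Then $i_\infty>0$. There is a homogeneous regular procedure which, from any
initial value, is strongly consistent and is asymptotically linear at each
interior $\theta$ with variance at most $\lambda/i_\infty(\theta)$.
\end{thm}
{\bf Proof.} For $V\ge1/i(\theta)$, the set $F_V(\theta,v)$ is the interval
with endpoints $V\beta\pm\chi\sqrt{V^2i-V}$. It contains a number $a$ with
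$(v-\theta)a\ge0$ if and only if $(v-\theta)\beta\ge0$ or
$1/V\le i-\beta^2/\chi^2$. This holds for all $v$ if and only if
$Vi_1(\theta)\ge1$.

(a) Take interior points $u$ and $v$ on opposite sides of $\theta$. A path
from near $u$ to near $v$ has a segment through $\theta$ whose velocity has
the sign of $v-\theta$. Relation \eqref{avg} at $y=\theta$ used asymptotic
normality at that point only. Apply Lemma 3.2 with $A=\{\theta\}$ and let
$\ve\to0$. We find that $F_V(\theta,v)$ contains $a$ with $(v-\theta)a\ge0$.
This extends to all $v\in\Theta$ by continuity, and so $Vi_1(\theta)\ge1$.

In both of the special cases,
$n^{-1}\sum_{k\le n}\|\psi_k(\theta)-\varphi\|_\theta^2\to0$ for some centred
$\varphi$ (see Lemma 3.1(c)). The same argument with
$G(\theta)=\{E_v\varphi\}$ gives
$\langle\varphi,d_{\theta,v}\rangle_\theta\ge0$ for all $v$. Put
$B=\langle\varphi,l_\theta\rangle_\theta$. By \eqref{lyap},
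$\|\varphi\|_\theta^2=(2B-1)V$, so that $B\ge1/2$. Since
$B\le\langle\varphi,l_\theta^*\rangle_\theta$,
$$
B^2\le\|\varphi\|_\theta^2\,i_\infty(\theta)=(2B-1)Vi_\infty(\theta)
\le B^2Vi_\infty(\theta).
$$

(b) Let $V=1/i_1$ and, say, $u<v$. The right endpoint of $F_V(y,v)$ is
continuous and non-negative for $y\in[u,v]$. Approximate it within $\ve$ by
a positive step function of $y$, and move at that speed. This verifies (N),
and Theorem 3.1(b) applies.

(c) Fix $u$ and take $g$ from (S). Then
$\langle g,l_u^*\rangle_u\ge\langle g,l_u\rangle_u>0$, so $i_\infty(u)>0$.
Add a small positive multiple of $g$ to $l_u^*$ and truncate. By \eqref{proj}
and the compactness of $\{d_{u,v}:v\in\Theta\}$, we obtain a bounded function
$\gamma$ such that, at $y=u$,
$$
\min_{v\in\Theta}\langle\gamma,d_{y,v}\rangle_y>0,\qquad
i_\infty(y)\,\|\gamma-E_y\gamma\|_y^2<\lambda\langle\gamma,l_y\rangle_y^2 .
$$
Both inequalities persist for $y$ near $u$, because $i_\infty$ is upper
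semicontinuous. Cover $\Theta$ by finitely many such neighbourhoods, take a
subordinate continuous partition of unity $\{p_j\}$, and set
$$
\psi(y)=\sum_jp_j(y)\,\frac{\gamma_j-E_y\gamma_j}{\langle\gamma_j,l_y\rangle_y},
\qquad y\in\Theta .
$$
Then $\langle\psi(y),l_y\rangle_y=1$ and, by convexity,
$\|\psi(y)\|_y^2\le\lambda/i_\infty(y)$. For $y\notin\Theta$ put
$\psi(y)=\psi(y')+y'-y$, where $y'$ is the nearest point of $\Theta$. The
procedure is regular, and $(v-y)E_v\psi(y)>0$ for $y\ne v$. Strong consistency
is therefore the classical Robbins--Monro theorem (see Sharia (2008), Theorem
3.1). Finally, \eqref{lyap} holds with $V=\|\psi(\theta)\|_\theta^2$, and
Lemma 3.1(b) completes the proof. $\diamondsuit$

\bigskip
\noindent{\bf Remark 3.2}

\noindent{\bf (i)} Each of the equalities $i_1(\theta)=i(\theta)$ and
$i_\infty(\theta)=i(\theta)$ holds if and only if
$(v-\theta)E_vl_\theta\ge0$ for all $v\in\Theta$.

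\noindent{\bf (ii)} Condition (S) holds whenever Corollary 4.1 of Sharia
(2010) applies to some estimating function: take $g$ to be that function,
with its normalization, at $u$. It also holds if the mean of some bounded
statistic has a positive derivative on $\Theta$.

\noindent{\bf (iii)} In a location family our cone contains every increasing
square integrable function. Thus recursion costs no more than the convexity
requirement of Feng et al (2024), and it can cost less. For Cauchy errors
$\beta(u,u+t)=2t/(4+t^2)$, so $i_\infty=i$, while they show that the best
convex loss has efficiency about $0.878$.

\section{Special models and examples}

\noindent{\large\bf 4.1.} {\bf A false maximum of the expected
log-likelihood.} Fix $v\in\Theta$ and let $L(u)=E_v\log(f_u/f_v)$. By
Fubini's theorem, the gradient of $L$ is $\beta(u,v)$. Each level surface
around a false maximum gives an explicit bound, in any dimension.

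\begin{cor}
Let $D\subset\Theta$ be a non-empty open set whose closure does not contain
$v$. Suppose that $L=c$ on $\partial D$ and $L>c$ in $D$. If $V$ is
continuous and attainable, then at some $u\in\partial D$ the largest
eigenvalue $\Lambda$ of $i(u)V(u)$ satisfies
$$
\Lambda\ge1+\frac{\beta^T(u,v)\,i^{-1}(u)\,\beta(u,v)}{\chi^2(u,v)} .
$$
\end{cor}
{\bf Proof.} A path from $D$ to near $v$ first meets $\partial D$ with
$\beta^T\dot y\le0$. Letting $\ve\to0$ in (N), we find $u\in\partial D$ at
which the minimum of $\beta^Ta$ over $a\in F_V(u,v)$ is not positive. At that
point,
$$
(\beta^TV\beta)^2\le\chi^2\beta^T(ViV-V)\beta\le\chi^2(\Lambda-1)\beta^TV\beta .
$$
The result follows since $V\ge i^{-1}$. $\diamondsuit$

\bigskip
\noindent{\large\bf 4.2.} {\bf Circular regression.} Let $X=(Y,Z)$, where
$Y=\theta Z+\xi$ modulo $2\pi$, as in Gould (1969). Suppose that $Z$ is
uniform on $[-1,1]$, and that $\xi$ is independent of $Z$ with the cardioid
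density $(1+\alpha\cos x)/(2\pi)$, $0<\alpha<1$. Write $x=y-uz$, $t=v-u$ and
$s=\sqrt{1-\alpha^2}$. Then
$$
l_u=z\,b(x),\qquad
r_{u,v}=b(x)\sin tz-\frac{\alpha\cos x}{1+\alpha\cos x}(1-\cos tz),\qquad
b(x)=\frac{\alpha\sin x}{1+\alpha\cos x}.
$$
The two functions of $x$ in $r_{u,v}$ are orthogonal under $P_u$, with second
moments $1-s$ and $(1-s)/s$. Hence $i=(1-s)/3$ and
$\beta=(1-s)(\sin t-t\cos t)/t^2$. It follows that
$i_1(u)/i=1-\sup_{v\ne u}H(|v-u|)$, where
$$
H(t)=\frac{3\,t^{-4}\big(\max\{0,\,t\cos t-\sin t\}\big)^2}
{\int_0^1\{\sin^2tz+s^{-1}(1-\cos tz)^2\}\,dz}.
$$
The numerator vanishes for $0<t\le4$. For $t\ge4$ it is at most
$3(1+t^2)/t^4\le51/256$, and the denominator is at least
$2-2t^{-1}\sin t\ge3/2$. Thus, for every interval $\Theta$,
\begin{equation}\label{ex1}
i_1/i\ge111/128>0.86 .
\end{equation}

Now suppose that $[\theta-2\pi k,\theta+2\pi k]\subset\Theta$. Since
$d_{\theta,\theta+t}+d_{\theta,\theta-t}=2t^{-1}b(x)\sin tz$, the function
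$$
b(x)\Big\{z+\sum_{j=1}^k\frac{\sin2\pi jz}{\pi j}\Big\}
$$
belongs to $l_\theta+C_\theta$. Its squared norm is
$(1-s)\{1/3-\sum_{j\le k}(2\pi^2j^2)^{-1}\}$. On the other hand,
$g=b(x)\operatorname{sign}z$ satisfies
$\langle g,d_{\theta,\theta+t}\rangle_\theta=(1-s)(1-\cos t)/t^2\ge0$. So
$i_\infty(\theta)\ge\langle g,l_\theta\rangle_\theta^2/\|g\|_\theta^2=(1-s)/4$.
Therefore
\begin{equation}\label{ex2}
\frac34\le\frac{i_\infty(\theta)}{i}\le1-\frac3{2\pi^2}\sum_{j=1}^k\frac1{j^2}.
\end{equation}
The right hand side is below $0.85$ for $k=1$ and tends to $3/4$. Condition
(S) holds with $g=b(x)(\operatorname{sign}z-z)$, whose scalar product with
$d_{u,u+t}$ is $(1-s)(t-\sin t)/t^3>0$. By \eqref{ex1}, \eqref{ex2} and
Theorem 3.2, a single regular procedure has smaller variance, at all such
$\theta$, than every asymptotically linear regular procedure.

A three-dimensional version can also be solved exactly. Let
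$Y=\theta^TZ+\xi$ modulo $2\pi$, with $Z$ uniform on the unit sphere of
$\R^3$. The projection of $Z$ on any axis is uniform on $[-1,1]$. Hence
$i=(1-s)\mathbf 1/3$, the vector $\beta$ is parallel to $v-u$, and both its
component along $v-u$ and $\chi$ are as above with $t=|v-u|$. Let $t_*$
maximize $H$, and suppose that $\Theta$ contains a ball of radius greater than
$t_*$. Then $i^{-1}/\eta$ is navigable if and only if $\eta\le1-H(t_*)$. For
necessity, a path to the centre of the ball from outside the concentric
sphere of radius $t_*$ must cross that sphere inwards. For sufficiency, use
straight paths as in Theorem 3.2(b). So the supremum of the attainable
constant efficiencies is $1-H(t_*)<1$.

\bigskip
\noindent{\large\bf 4.3.} {\bf A model with no asymptotically linear
recursion.} Let $\Theta=[-1,1]$ and let $X$ take five values. The first four
have probabilities
$$
\frac15+\frac{\theta^2}{50},\qquad \frac15+\frac{\theta^4}{50},\qquad
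\frac15+\frac{3\theta^3-\theta}{50},\qquad \frac15+\frac{5\theta^5-\theta}{50}.
$$
Among polynomials of degree at most five, the five probabilities span the
kernel of the functional
$$
M(P)=\int_{-1}^1\frac{P(\theta)-P(0)}{\theta}\,d\theta .
$$

Suppose that $a(f_v-f_u)+b\dot f_u=0$ with $u\ne v$ and $(a,b)\ne(0,0)$. The
non-zero functional $P\mapsto a(P(v)-P(u))+bP'(u)$ then has the same kernel as
$M$. But it vanishes at $P=\theta(\theta-u)^2(\theta-v)^2$, whereas $M(P)>0$.
So $f_v-f_u$ and $\dot f_u$ are linearly independent. Hence (M) holds and
$i_1>0$ on $\Theta$. By Theorem 3.2(b), there is a regular procedure which is
asymptotically normal at every interior point.

However, $\int_{-1}^1d_{0,v}\,dv=0$. The continuous non-negative function
$v\mapsto\langle l_0^*,d_{0,v}\rangle_0$ therefore vanishes identically. Its
value at $v=0$ is $i_\infty(0)$. By Theorem 3.2(a), no consistent regular
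procedure is asymptotically linear at $0$ with a non-zero influence function.

\section{Concluding remarks}

For regular procedures, global convergence has a definite cost in asymptotic
variance. The cost is described by (N) in any dimension, and by $i_1$ for a
scalar parameter. Asking also for a linear expansion replaces $i_1$ by
$i_\infty$. Unlike the Fisher information, both quantities depend on
parameter values far from the true one.

The lower bounds use equicontinuity, the existence of a limit law, and the
fact that the estimator is the only stored statistic. They do not apply to
procedures guided by a second estimator. The construction for Theorem 3.1(b)
proves existence and is not intended for small samples. We have not decided
when the factor $\lambda$ can be removed, nor found the best covariance of a
homogeneous procedure when $m\ge2$.

\bigskip
\begin{center}{\large\bf APPENDIX A}\end{center}

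\noindent{\bf Proof of Lemma 3.1.} We omit the argument $\theta$ and write
$\Delta_n=\hat\theta_n-\theta$. The matrices $B_k=E\psi_kl^T$ are bounded. By
(R1), (R3), \eqref{diff} and \eqref{change},
$$
E_\theta\psi_k(u)=-\langle\psi_k(u),r_{\theta,u}\rangle_\theta
=-B_k(u-\theta)+o(|u-\theta|)
$$
uniformly in $k$. Put
$\Phi_{k,n}=(\mathbf 1-B_n/n)\cdots(\mathbf 1-B_{k+1}/(k+1))$. Then
$$
\Delta_n=\Phi_{N,n}\Delta_N+\sum_{k=N+1}^nk^{-1}\Phi_{k,n}
\{\psi_k(X_k)+\xi_k+\zeta_k\},
\leqno{(A1)}
$$
where $\xi_k$ is a martingale difference. On $\{|\Delta_{k-1}|\le\delta\}$ we
have $E(|\xi_k|^2\mid\cf_{k-1})\le\omega(\delta)$ and
$|\zeta_k|\le\omega(\delta)|\Delta_{k-1}|$, with $\omega(0+)=0$.

Suppose for the moment that $\sqrt n\Delta_n$ is bounded in probability. Fix
$T>1$ and consider $N\le n\le TN$. For large $N$ the matrices $\Phi_{N,n}$ and
their inverses are bounded, and $\Phi_{k,n}=\Phi_{N,n}\Phi_{N,k}^{-1}$. Let
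$\sigma$ be the first $k\ge N$ with $|\Delta_k|>AN^{-1/2}$. By Doob's
inequality, the terms of (A1) containing $\xi_k$ and $\zeta_k$ are
$o_P(N^{-1/2})$, uniformly in $n\le\min(\sigma,TN)$. The other terms are
uniformly $O_P(N^{-1/2})$ and do not depend on $A$. Hence
$\limsup_NP(\sigma\le TN)\to0$ as $A\to\infty$, and
$$
\sqrt n\Delta_n=\sqrt n\,\Phi_{N,n}\Delta_N+G_{N,n}+o_P(1),\qquad
G_{N,n}=\sqrt n\sum_{k=N+1}^n\frac{\Phi_{k,n}\psi_k(X_k)}k .
\leqno{(A2)}
$$
The sum $G_{N,n}$ is independent of $\cf_N$, and it satisfies the Lindeberg
condition by (R1).

Let $H_k=E\psi_k\psi_k^T-B_kV-VB_k^T+V$, so that \eqref{lyap} says
$n^{-1}\sum_{k\le n}H_k\to0$. Iterating the identity
$$
\Big(\mathbf 1-\frac{B_k}k\Big)\frac V{k-1}\Big(\mathbf 1-\frac{B_k}k\Big)^T
+\frac{E\psi_k\psi_k^T}{k^2}=\frac Vk+\frac{H_k}{k^2}+O(k^{-3})
$$
gives
$$
\frac nN\Phi_{N,n}V\Phi_{N,n}^T+\operatorname{Cov}G_{N,n}
=V+\sum_{k=N+1}^n\frac n{k^2}\Phi_{k,n}H_k\Phi_{k,n}^T+O(N^{-1}).
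\leqno{(A3)}
$$

(a) Take $n=\lfloor(1+\tau)N\rfloor$. By (A2) and the central limit theorem
along subsequences, the left hand side of (A3) tends to $V$. So the sum on
the right tends to zero. Its terms equal $N^{-1}(H_k+O(\tau))$. The block
averages of $H_k$ are therefore $O(\tau)+o(1)$. Splitting $\{1,\dots,n\}$ into
consecutive blocks gives $\limsup|n^{-1}\sum_{k\le n}H_k|=O(\tau)$, and $\tau$
is arbitrary.

(c) Take the same $n$. By (A2), the sum of
$G_{N,n}-n^{-1/2}\sum_{N<k\le n}\varphi(X_k)$ and an $\cf_N$-measurable vector
tends to zero in probability. By independence and the Lindeberg theorem, the
covariance of the first summand tends to zero. This means that
$\sum_{N<k\le n}\|(n/k)\Phi_{k,n}\psi_k-\varphi\|^2=o(N)$. Since
$(n/k)\Phi_{k,n}=\mathbf 1+O(\tau)$, we conclude as in (a).

(b) For $w\ne0$ put $p=w^Tiw$ and $p'=w^TV^{-1}w$. By \eqref{lyap}, $p'\le p$.
For some $c>0$ independent of $w$,
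$$
p-\sqrt{p(p-p')}\ \ge\ \frac{p'}2+\frac{p'^2}{8p}\ \ge\ \Big(\frac12+2c\Big)p'.
\leqno{(A4)}
$$
Now $w^TV^{-1}B_kw=p+\langle w^TV^{-1}(\psi_k-Vl),\,w^Tl\rangle$. By
\eqref{lyap} and the Cauchy--Schwarz inequality, the block average $\bar B$ of
the $B_k$ satisfies $w^TV^{-1}\bar Bw\ge(1/2+2c-o(1))p'$, uniformly in $w$.
Over a block, $\Phi=\mathbf 1-\tau\bar B+O(\tau^2)+o(1)$. For small $\tau$ and
large $N$, its operator norm in the metric $V^{-1}$ is thus at most
$(1+\tau)^{-1/2-c}$. Consequently $|\Phi_{k,n}|\le C(k/n)^{1/2+c}$ for
$1\le k\le n$.

Let $\sigma$ now be the first $k\ge N$ with $|\Delta_k|>\delta$, and let
$x_n=\sqrt nE(|\Delta_n|;\sigma>n)$. From (A1),
$$
x_n\le C\delta\sqrt N+C+C\omega(\delta)\max_{N\le k<n}x_k .
$$
So $x_n$ is bounded if $\delta$ is small. By strong consistency,
$P(\sigma<\infty)\to0$ as $N\to\infty$. Hence $\sqrt n\Delta_n$ is bounded in
probability, and (A2) applies with $N=\lceil n/T\rceil$.

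The sum in (A3) tends to zero by summation by parts, since the linear maps
applied to $H_k$ have norm and total variation $O(1/N)$. Also
$\sqrt{n/N}\,|\Phi_{N,n}|\le CT^{-c}+o(1)$. Letting $n\to\infty$ and then
$T\to\infty$ proves asymptotic normality. In the last case of (b) we have
$\Phi_{k,n}=(k/n)\mathbf 1$ and $G_{N,n}=n^{-1/2}\sum_{N<k\le n}\varphi(X_k)$.
The same passage to the limit proves asymptotic linearity. $\diamondsuit$

\bigskip
\noindent{\bf Proof of Theorem 3.1(b).} We first find estimating functions
whose mean flow brings almost all of any given distribution close to the true
parameter, in a time that does not depend on the fraction lost. Repeating
this gives convergence on average over $\Theta$, at a rate fast enough to
imply convergence at every point.

We may assume that $0$ is interior to $\Theta$. Put $W=\lambda V$ and extend
$W$ continuously to a compact neighbourhood of $\Theta$ on which $W>i^{-1}$.
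Write $S=(WiW-W)^{1/2}$ and $|w|_v^2=w^TW^{-1}(v)w$.

\medskip
\noindent{\it Step 1. Paths with a margin.} There is $\delta>0$ such that, for
$z\in\Theta$ and $0<|y-z|\le\delta$,
$$
z-y\in\intr F_W(y,z),\qquad
(z-y)^TW^{-1}(z)\,a\ge\tfrac12|z-y|_z^2\quad\mbox{for } a\in F_W(y,z).
\leqno{(A5)}
$$
Indeed, with $w=z-y$ we have $\beta=iw+o(|w|)$ and
$\chi=(w^Tiw)^{1/2}+o(|w|)$. The first assertion follows from
$|S^{-1}(w-Wiw)|^2=w^T(i-W^{-1})w$. The second follows from (A4) with $W$ in
place of $V$.

For a small $\kappa>0$ put $\Theta'=(1+\kappa)\Theta$ and
$$
\co=\{(y,a,z)\in\R^m\times\R^m\times\Theta:\ y\notin\Theta'\ \mbox{ or }\
a\in\intr F_W(y,z)\}.
$$
This set is relatively open. We claim that $\kappa$ can be fixed so that, for
all $y_0\in\R^m$ and $z\in\Theta$, there are paths with $(y,\dot y,z)\in\co$
which start at $y_0$ and end arbitrarily close to $z$.

By a preliminary radial move outside $\Theta'$, we may assume that
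$y_0\in(1+2\kappa)\Theta$. Take the path $\tilde y$ given by (N) for
$u=y_0/(1+2\kappa)$ and $v=z$, and set
$$
y(s)=y_0+(1+2\kappa)\Big\{\tilde y\Big(\frac{\lambda s}{1+2\kappa}\Big)
-\tilde y(0)\Big\}.
$$
If $\ve$ is small compared with $\kappa$, then $y\in\Theta'$ implies that the
corresponding point $\tilde y$ lies in $\Theta$ and $|y-\tilde y|\le C\kappa$.
Comparison of support functions shows that, on $\Theta$,
$$
\lambda^{-1}F_W=V\beta+\chi\,(ViV-V/\lambda)^{1/2}\Bl\ \supset\ F_V+c\chi\Bl
$$
for a constant $c>0$. While $|y-z|\ge\delta$, the divergence $\chi$ is bounded
below independently of $\kappa$. So, for small $\kappa$, uniform continuity of
$F_W$ gives $(y,\dot y,z)\in\co$ until the path comes within $\delta$ of $z$,
which it eventually does. By (A5) it can then be continued along the segment
towards $z$. This proves the claim.

\medskip
\noindent{\it Step 2. Feasible functions.} Call $g$ {\it feasible} at
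$u\in\Theta'$ if
$$
E_ug=0,\qquad E_u(g-Wl_u)(g-Wl_u)^T<S^2(u),
$$
the inequality being strict in every direction. The feasible functions form a
convex set, with $\|g\|_u$ bounded uniformly in $u$. Each has a non-singular
covariance matrix, because $S^2<WiW$. For $z\ne u$, their means $E_zg$ fill
exactly the interior of $F_W(u,z)$. One inclusion is the Cauchy--Schwarz
inequality. For the other, take $g=Wl_u+Sw\,r_{u,z}/\chi(u,z)$ with $|w|<1$.

We shall repeatedly patch such functions together. If $g$ is feasible at $u$,
truncation gives a bounded $\gamma$ such that $\gamma-E_{u'}\gamma$ is
feasible at all $u'\in\Theta'$ near $u$. For $u'$ near $u$, its $P_v$-mean is
as close as we wish to $E_vg$, uniformly in $v\in\Theta$. It is Lipschitz in
$u'$. Near a point outside $\Theta'$ there is no constraint, and we use
functions that do not depend on $x$. By convexity, these local choices can be
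combined by a smooth partition of unity.

In particular, for a large $R_0\ge1$ there is a function $g_0(u,x)$ which is
feasible on $\Theta'$, equals $-u$ for $|u|\ge R_0$, and is Lipschitz in $u$
uniformly in $x$.

A number $R>R_0+1$ will be fixed in Step 3. A {\it programme} of duration $T$
is a function $g(s,u,x)$, $0\le s\le T$, which is feasible at each
$u\in\Theta'$ and equals $-u$ for $|u|\ge R-1$. We require it to be Lipschitz
in $(s,u)$, uniformly in $x$, on each of finitely many time intervals covering
$[0,T]$. Its {\it flow} acts on pairs $(u,v)\in R\Bl\times\Theta$ by
$$
du/ds=E_vg(s,u),\qquad v\mbox{ fixed}.
$$

Put $\cu(\rho)=\{(u,v):v\in\Theta,\ |u-v|_v<\rho\}$. Fix $\rho$ so small that
$(u,v)\in\cu(3\rho)$ implies $u\in\Theta'$ and $|u-v|\le\delta$. By (A5), for
{\it every} programme and every solution starting in $\cu(3\rho)$,
$$
|u(s)-v|_v\le e^{-s/2}\,|u(0)-v|_v .
\leqno{(A6)}
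$$

\medskip
\noindent{\it Step 3. Steering a distribution.} We prove the following
statement.

{\it There are $R$ and $T$ such that, for every $q>0$ and every probability
measure $\pi$ on $R\Bl\times\Theta$, some programme of duration $T$ carries a
set of $\pi$-measure greater than $1-q$ into $\cu(\rho)$.}

We first fix constants that depend on neither $q$ nor $\pi$. Choose
$\delta'>0$ so that $|u-v|\le3\delta'$ implies $(u,v)\in\cu(\rho)$. For
$|y_0|\le R_0+1$ and $z\in\Theta$, Step 1 gives a path from $y_0$ to a point
at distance less than $\delta'$ from $z$. Its translates serve all nearby
pairs $(y_0,z)$. By compactness, we can choose these paths with durations at
most some $T_0$, and with all triples $(y,\dot y,z)$ in one compact set
$\ck\subset\co$. Enlarge $\ck$ by the triples $(y,E_zg_0(y),z)$ with
$|y|\le R_0+1$ and $|y-z|\ge\delta'$, which also belong to $\co$.

Choose $0<\eta<\min(1,\delta')$ so that a point of $\ck$ stays in $\co$ when
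each of its first two components is changed by at most $\eta$. Put
$\ve=\eta/(4\sqrt m)$. Take $R\ge R_0+4$ with $|y|\le R-3$ on $\ck$. Split
$\Theta$ into Borel sets $Z_1,\dots,Z_J$ of diameter at most $\delta'$, so
small that $|E_vg-E_zg|\le\ve/2$ whenever $v$ and $z$ lie in the same set and
$g$ is feasible at some point. This is possible by \eqref{change}.

We treat these sets one after another, each time replacing $\pi$ by its image
under the flow constructed so far. By (A6), mass that has entered $\cu(\rho)$
stays there. Let $Z$ be the current set and fix $z\in Z$.

The tool is a system of moving cubes, with faces parallel to the coordinate
hyperplanes. On a closed time interval, consider finitely many disjoint closed
cubes with centres $y_j(s)$ and common half-side $h(s)\in(0,\ve]$. Suppose that
$y_j$ and $h$ are linear in $s$, that $\dot h\ge-\ve$, and that
$(y_j,\dot y_j,z)$ is obtained from a point of $\ck$ by changing its first
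component by at most $\eta/2$. On the $j$th cube prescribe the velocity
$$
a(s,u)=\dot y_j-2\ve\,(u-y_j)/h .
$$
Then $(u,a(s,u),z)\in\co$. Patching in $(s,u)$ as in Step 2, and using $g_0$
away from the cubes, we obtain a programme with $|E_vg-a|<\ve$ on the cubes
for all $v\in Z$. On each face, the outward velocity relative to that face is
less than $-2\ve+\ve+\ve=0$. So, for $v\in Z$, no solution leaves its cube.

The programme for $Z$ has three phases.

{\it Return.} Use $g_0$ for time $\log R$. Afterwards $|u|\le R_0$. The pairs
with $v\in Z$ that are not yet in $\cu(\rho)$ satisfy $|u-z|>2\delta'$.

{\it Gathering.} Take a grid of cubes with a small half-side $h_1\le\ve$,
positioned so that its faces carry no mass. Keep the cubes, $\nu$ in number,
that meet $\{|u|\le R_0,\ |u-z|\ge2\delta'\}$. Shrink them about their centres
$c_j$ to a half-side $h_2<h_1$, losing mass less than $q/J$. Now set
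$$
y_j(s)=c_j+sE_zg_0(c_j),\qquad h(s)=h_2-\ve s,
$$
and continue until $h=4^{-\nu}h_2$. This takes time less than $h_1/\ve\le1$.
If $h_1$ is small, the centres move by less than $\eta/2$ and stay in
$(R_0+1)\Bl$. The cubes also remain disjoint. Indeed, two of them could meet
only if $|c_j-c_k|=O(h_1)$. Their relative speed is then $O(h_1)<\ve$, so in
the maximum norm their centres stay at least $2h_1-\ve s>2h(s)$ apart.

{\it Transport.} Let each centre follow its chosen path towards $z$, with $h$
constant between the following events.
\begin{itemize}
\item When two centres are within $3h$ in the maximum norm, discard one of the
two cubes and replace $h$ by $4h$. The enlarged surviving cube contains the
discarded one. Repeat at once if necessary.
\item When a path ends, discard its cube. Its points are within $3\delta'$ of
every $v\in Z$, so the corresponding pairs lie in $\cu(\rho)$.
\end{itemize}
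There are fewer than $\nu$ events of the first kind, so $h\le h_2\le\ve$
throughout. Between consecutive events and vertices of the paths, the moving
cube construction applies. By time $T_0$ every cube has been discarded.

After all $J$ sets have been treated, the mass outside $\cu(\rho)$ is less than
$q$. Choose $T\ge\max\{2,\,J(\log R+1+T_0)\}$ with $e^T$ an integer, and fill
the remaining time with $g_0$. This proves the statement.

\medskip
\noindent{\it Step 4. The procedure.} Put $q=e^{-(2m+1)T}$. The set of pairs
that a programme carries into $\cu(\rho)$ is relatively open. So the measures
$\pi$ for which that programme succeeds in Step 3 form a weakly open set. The
probability measures on $R\Bl\times\Theta$ form a weakly compact set. Hence a
{\it finite} list of programmes serves all $\pi$.

For each programme $g$ in the list and $u\in\Theta'$, define
$$
Q(s,u)=S^2(u)-E_u(g-Wl_u)(g-Wl_u)^T,\qquad
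\tilde g(s,u)=Q^{1/2}(s,u)\,(E_ug_0g_0^T)^{-1/2}\,g_0(u).
$$
Multiply $\tilde g$ by a continuous cut-off which equals one on $\Theta$ and
zero outside $\Theta'$. Let $N_j=N_0e^{jT}$ and $\psi_n=0$ for $n\le N_0$. For
$N_j<n\le N_{j+1}$ put
$$
\psi_n(u)=g(s_n,u)+(-1)^n\tilde g(s_n,u),\qquad s_n=\log(n/N_j),
$$
where $g$ is a programme from the list, to be chosen for round $j$. If $N_0$ is
large, the estimator never leaves $R\Bl$.

Whatever the choices, the procedure is regular. It satisfies \eqref{lyap} with
$W(\theta)$ in place of $V$, because the cross terms of consecutive indices
cancel asymptotically. For the same reason, and because the steps are
$O(1/n)$, the drift due to $(-1)^n\tilde g$ sums to $o(1)$ over any part of a
round, uniformly in $v$ and in the sample. The martingale increments are
bounded by $C/n$. Let $u(s)$ be the flow started from $(\hat\theta_{N_j},v)$.
The Azuma and Gronwall inequalities give, for each $\alpha>0$,
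$$
P_v\Big(\max_{N_j<n\le N_{j+1}}|\hat\theta_n-u(s_n)|>\alpha\ \Big|\
\cf_{N_j}\Big)\le C_\alpha e^{-c_\alpha N_j},
\leqno{(A7)}
$$
uniformly in $v\in\Theta$.

We choose the programmes inductively. Give $v$ the uniform distribution on
$\Theta$, and let the data have law $P_v$ given $v$. Let $p_j$ be the
probability that $(\hat\theta_{N_j},v)\notin\cu(2\rho)$, and let $\pi_j$ be the
law of this pair conditional on that event (arbitrary if $p_j=0$). In round
$j$ use a programme that succeeds for $\pi_j$. This choice does not depend on
the data. By (A6), every programme carries $\cu(2\rho)$ into $\cu(\rho)$. So
(A7) yields $p_{j+1}\le qp_j+Ce^{-cN_j}$, and therefore
$$
p_j=O(q^j)=O(N_j^{-2m-1}).
$$

Now fix any $\theta\in\Theta$. The set
$\{v\in\Theta:|v-\theta|\le N_j^{-2}\}$ has volume at least $cN_j^{-2m}$. It
therefore contains a point $v$ with
$$
P_v\big((\hat\theta_{N_j},v)\notin\cu(2\rho)\big)=O(N_j^{-1}).
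$$
The laws of $(X_1,\dots,X_{N_j})$ under $P_v$ and $P_\theta$ differ in total
variation by $O(N_j|v-\theta|)=O(N_j^{-1})$. Hence
$$
P_\theta\big((\hat\theta_{N_j},\theta)\notin\cu(3\rho)\big)=O(N_j^{-1}).
$$
By the Borel--Cantelli lemma, $(\hat\theta_{N_j},\theta)\in\cu(3\rho)$ for all
large $j$, $P_\theta$-a.s. The errors in (A7) also tend to zero almost surely.
So (A6) gives $\hat\theta_n\to\theta$, $P_\theta$-a.s. By Lemma 3.1(b), the
estimator is asymptotically normal with covariance $\lambda V(\theta)$ at every
interior point. $\diamondsuit$

\bigskip
\begin{center}{\Large\bf REFERENCES}\end{center}
\begin{description}
\item Ancona, F. and Bressan, A. (1999). Patchy vector fields and asymptotic
stabilization. {\it ESAIM Control Optim. Calc. Var.} {\bf 4}, 445--471.
\item Barankin, E.W. (1949). Locally best unbiased estimates. {\it Ann. Math.
Statist.} {\bf 20}, 477--501.
\item Bena\"{\i}m, M. (1999). Dynamics of stochastic approximation algorithms.
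{\it S\'eminaire de Probabilit\'es XXXIII}, Lecture Notes in Math. {\bf 1709},
1--68.
\item Bena\"{\i}m, M., Hofbauer, J. and Sorin, S. (2005). Stochastic
approximations and differential inclusions. {\it SIAM J. Control Optim.}
{\bf 44}, 328--348.
\item Chapman, D.G. and Robbins, H. (1951). Minimum variance estimation without
regularity assumptions. {\it Ann. Math. Statist.} {\bf 22}, 581--586.
\item Coron, J.-M. (1992). Global asymptotic stabilization for controllable
systems without drift. {\it Math. Control Signals Systems} {\bf 5}, 295--312.
\item Cover, T.M. (1969). Hypothesis testing with finite statistics. {\it Ann.
Math. Statist.} {\bf 40}, 828--835.
\item Duchi, J.C. and Ruan, F. (2021). Asymptotic optimality in stochastic
optimization. {\it Ann. Statist.} {\bf 49}, 21--48.
\item Fabian, V. (1978). On asymptotically efficient recursive estimation.
{\it Ann. Statist.} {\bf 6}, 854--866.
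\item Feng, O.Y., Kao, Y.-C., Xu, M. and Samworth, R.J. (2024). Optimal convex
$M$-estimation via score matching. arXiv:2403.16688.
\item Godambe, V.P. (1960). An optimum property of regular maximum likelihood
estimation. {\it Ann. Math. Statist.} {\bf 31}, 1208--1211.
\item Gould, A.L. (1969). A regression technique for angular variates.
{\it Biometrics} {\bf 25}, 683--700.
\item Hellman, M.E. and Cover, T.M. (1970). Learning with finite memory.
{\it Ann. Math. Statist.} {\bf 41}, 765--782.
\item Khas'minskii, R.Z. and Nevelson, M.B. (1972). {\it Stochastic
Approximation and Recursive Estimation.} Nauka, Moscow.
\item Ljung, L. (1977). Analysis of recursive stochastic algorithms. {\it IEEE
Trans. Automat. Control} {\bf 22}, 551--575.
\item Rieder, H. (2014). One-sided confidence about functionals over tangent
cones. arXiv:1412.1701.
\item Sakrison, D.J. (1965). Efficient recursive estimation; application to
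estimating the parameters of a covariance function. {\it Internat. J. Engrg.
Sci.} {\bf 3}, 461--483.
\item Sharia, T. (2008). Recursive parameter estimation: convergence.
{\it Stat. Inference Stoch. Process.} {\bf 11}, 157--175. arXiv:0705.1766.
\item Sharia, T. (2010). Recursive parameter estimation: asymptotic expansion.
{\it Ann. Inst. Statist. Math.} {\bf 62}, 343--362. arXiv:0705.1783. (Results
of both papers are numbered as in the arXiv versions.)
\item Sharia, T. and Zhong, L. (2016). Asymptotic behaviour of truncated
stochastic approximation procedures. arXiv:1611.06752.
\item Small, C.G., Wang, J. and Yang, Z. (2000). Eliminating multiple root
problems in estimation. {\it Statist. Sci.} {\bf 15}, 313--341.
\item Zermelo, E. (1931). \"Uber das Navigationsproblem bei ruhender oder
ver\"anderlicher Windverteilung. {\it Z. Angew. Math. Mech.} {\bf 11},
114--124.
\end{description}

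\end{document}
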